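\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}

\title{Learning Well-Posed Linear-Quadratic Graphon Games\\ within a Single Play}
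\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for finite-horizon graphon mean field games replay or simulate the game many times. We show that one play is enough to reach an approximate equilibrium of a continuous-time linear-quadratic game on a network of large degree $n$, provided its mean field system is uniformly well posed. Each player observes only its own state and its own neighbourhood aggregate. If the coefficients are known and the control matrix is nonzero at time zero, one policy, shared by all players and independent of the network, has average Nash gap $O(n^{-1/2})$. This holds for symmetric networks without any contraction or monotonicity condition, and for directed networks under a stronger spectral condition. If the drift coefficients are constant and unknown as well, one play gives average exploitability $O(n^{-1/3})$, assuming full actuation, averaging weights, and independent, bounded, non-degenerate initial states. Both rates are minimax optimal: the first over directed networks, and the second already on the complete graph.
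\end{abstract}

\section{Introduction}

Graphon mean field games (GMFGs) describe large populations in which each player responds to a weighted average of its neighbours' states \cite{ACL,CH,GCH}. In multi-agent reinforcement learning they offer a way to handle many heterogeneous players. They leave an informational difficulty, however. An equilibrium action anticipates what the neighbours will do, and this depends on what their neighbours will do. To compute it, a player needs the whole network, all initial conditions and the dynamics.

Learning algorithms overcome this difficulty by repetition. For continuous-time linear-quadratic (LQ) GMFGs, Plank and Zhang \cite{PZ} use affine policies with a shared slope and player-specific intercepts. The slope does not depend on the network. The intercepts are found by an outer loop, which applies the graphon to the output of a mean field oracle and converges under a contraction condition. There is one intercept for each player, and the intercepts must be learned again whenever the network or the initial conditions change.

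This suggests a question. \emph{Can the intercept be shared too?} That is, is there one map from a player's local observations to its actions which is nearly an equilibrium on every large network? Such a map would need no outer loop. The population would be close to equilibrium the first time it played.

\paragraph{Our work.}
We answer this question for uniformly well-posed LQ games with $N$ players. The relevant parameter is the degree $n$ of the network, and none of our bounds depends on $N$.

\begin{itemize}
\item \emph{Unknown network.} Suppose the coefficients are known and the control matrix is nonzero at time zero. We construct a shared policy with average Nash gap $O(n^{-1/2})$ (Theorem \ref{thm:network}). A deviating player may know everything and may try to manipulate what the others learn. For symmetric networks, the well-posedness assumption is a quantitative form of uniqueness of the mean field equilibrium, so neither the horizon nor the interaction has to be small. Directed networks need a stronger spectral condition. In the continuum game of \cite{PZ}, the exploitability can be made arbitrarily small (Corollary \ref{cor:graphon}).

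\item \emph{Unknown network and dynamics.} Suppose the drift coefficients are constant and unknown. One play then gives average exploitability $O(n^{-1/3})$ (Theorem \ref{thm:dynamics}). Here we also assume full actuation, averaging weights, and independent, bounded, non-degenerate initial states whose first two moments are known to their owners. Many neighbours thus take the place of many episodes.

\item \emph{Lower bounds.} Neither rate can be improved by more than a constant factor. The bound of order $n^{-1/2}$ is proved on directed networks (Theorem \ref{thm:lowernetwork}). The bound of order $n^{-1/3}$ holds on the complete graph, even if all states are public (Theorem \ref{thm:lowerdynamics}).
\end{itemize}
For comparison, players who know the dynamics, the network and all initial states attain exploitability $O(n^{-1})$ (Lemma \ref{lem:stability}).

\paragraph{Our approaches.}
Suppose every player applies a short control pulse proportional to a private number. The increment of each player's aggregate then shows the weighted average of its neighbours' numbers. A pulse of energy $a^2$ gives this average with squared error of order $1/(na^2)$, however short the pulse is. The game itself therefore multiplies by the interaction matrix $W$, and can do so many times before the states have moved appreciably.

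The equilibrium intercept is a meromorphic function of $W$ applied to the initial states. Without contraction, its poles may lie between the eigenvalues of $W$. We approximate it on the spectrum by a polynomial of degree $O(\log n)$ whose Chebyshev coefficients decay uniformly in $n$. This decay lets later pulses be weaker, so the total loss is of order $a^2+1/(na^2)$ with no logarithmic factor.

When the dynamics are unknown, the hardest coefficient to learn is the effect of the aggregate on the drift. It is visible only after the aggregate has moved. We identify it from the kinks that common step inputs produce in the aggregate, on a geometric sequence of time scales.

\paragraph{Most related works.}
\textit{Learning in graphon and network games.}
Episodic methods for GMFGs include \cite{CK,FCK,PZ}. Unknown graphons are treated in \cite{ZTWY}, oracle-free learning in \cite{ZZCD}, and independent policy gradient for finite-player LQ games in \cite{PZ2}. Unknown LQ dynamics are treated over an infinite horizon in \cite{CGZ,KC,ZG}. These works rely on repeated plays, training data or a long horizon. In \cite{NT}, equilibria on sparse graphs are approximated by those of truncated local games under a contraction condition. Closest to our setting are \cite{JRYZ,JWYZ}, where the players of an LQ mean field game start with erroneous initial information and use local observations to correct it during the play. There the interaction structure and the dynamics are known. We are not aware of earlier minimax rates for a single finite-horizon play on an unknown network.

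\smallskip
\noindent\textit{Borrowed ideas.}
Signalling through controls is classical in team theory \cite{Bis,Wit} and appears in multi-player bandits \cite{BP}. Computing sums through a shared channel is studied in \cite{NG}, and the distributed evaluation of graph filters by Chebyshev recursions in \cite{SVKF}. The spectral reduction of LQ-GMFGs is developed in \cite{GCH}. We also use Ehrenpreis cutoff functions \cite[Section 1.4]{Hor}, the idea of a regression kink \cite{CLPW}, and Le Cam's two-point method \cite{Tsy}.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms and $e_1,e_2,\dots$ for standard basis vectors. A \emph{profile} is a family $x=(x^i)_{i=1}^N$ of random vectors or matrices. We set
\[
|x|_2^2=\sum_i|x^i|^2,\qquad \|x\|_N^2=\frac1N\,\E|x|_2^2,\qquad (Wx)^i=\sum_j w_{ij}x^j .
\]
Model coefficients act on each $x^i$ separately, so they commute with $W$. For a matrix power series $F(\lambda)=\sum_jF_j\lambda^j$, we put $F(W)=\sum_jF_jW^j$. For symmetric $W$, functions of $W$ are also defined by the spectral theorem. For one player's processes, we write $\|V\|_{L^2}^2=\E\int_0^T|V_t|^2dt$ and $\|Y\|_T^2=\|Y\|_{L^2}^2+\E|Y_T|^2$. Constants $c,C>0$ may change from line to line. They depend only on the fixed data in the assumptions, and never on $n$, $N$ or $W$.

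\section{Problem formulation and main results}

\subsection{Mathematical setup of LQ network games}

\paragraph{The game.}
Let $W=(w_{ij})\in\R^{N\times N}$. Player $i$ has a state $X^i_t\in\R^d$ and a control $U^i_t\in\R^k$, with
\begin{equation}\label{eq:state}
dX^i_t=(AX^i_t+BU^i_t+\bar AZ^i_t)\,dt+D\,d\beta^i_t,\qquad X^i_0=\xi^i,\qquad Z_t=WX_t .
\end{equation}
The $\beta^i$ are independent $d$-dimensional Brownian motions, independent of $\xi$. The cost of player $i$ is
\begin{equation}\label{eq:cost}
J^i(U^i,Z^i)=\E\left[\int_0^T\Big(|Q^{1/2}(X^i_t-HZ^i_t)|^2+|R^{1/2}U^i_t|^2\Big)dt+|\bar Q^{1/2}(X^i_T-\bar HZ^i_T)|^2\right].
\end{equation}
As in \cite{PZ}, the coefficients are continuous in time, $Q$ and $\bar Q$ are positive semidefinite, and $R\succcurlyeq\lambda_RI_k$ with $\lambda_R>0$. For general processes $(V,Y)$, we define $J^i(V,Y)$ by substituting them for $(U^i,Z^i)$ in player $i$'s dynamics and cost.

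We say that $W$ has \emph{degree at least $n$} if each of its rows and columns has squared Euclidean norm at most $1/n$. One example is the adjacency matrix of an $n$-regular graph divided by $n$. Another is $w_{ij}=\mathsf W(\alpha_i,\alpha_j)/N$ for a graphon with $|\mathsf W|\le1$, where $n=N$.

\begin{definition}\label{def:rule}
A \emph{local rule} consists of finitely many dates $0=t_0<t_1<\dots<t_m=T$, and a Borel map for each player and date. At time $t_l$, player $i$'s map takes the history $(X^i_s,Z^i_s)_{s\le t_l}$ and a common random seed, which is independent of $(\xi,\beta)$. It returns bounded functions $(K^i,G^i)$ on $[t_l,t_{l+1})$, and the player uses $U^i_t=K^i_tX^i_t+G^i_t$ on that interval. The rule is \emph{shared} if the maps are the same for all players and ignore the seed.
\end{definition}

The closed-loop system is solved pathwise, one interval at a time. The definition includes all nonlinear history-dependent policies on arbitrarily fine time grids.

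\paragraph{Performance criteria.}
Let $\mathbb F=(\mathcal F_t)$ be the filtration generated by the seed, all initial states and all Brownian motions. Define
\[
\cE^i=J^i(U^i,Z^i)-\inf_VJ^i(V,Z^i),\qquad \cN^i=J^i(U^i,Z^i)-\inf_VJ^i(V,Z^{i,V}).
\]
Both infima are over all square-integrable $\mathbb F$-progressive controls. The process $Z^{i,V}$ is the aggregate of player $i$ when it uses $V$ and the others keep following the rule.

The \emph{exploitability} $\cE=N^{-1}\sum_i\cE^i$ takes the aggregate as given, as in the definition of a mean field equilibrium. The \emph{Nash gap} $\cN=N^{-1}\sum_i\cN^i$ includes the reactions of the other players. We set both to $\infty$ if the controls generated by the rule are not square integrable.

\paragraph{Characterization of mean field equilibria.}
Let $P$ solve
\[
\dot P+A^\top P+PA-PBR^{-1}B^\top P+Q=0,\qquad P_T=\bar Q,
\]
and put $K^*=-R^{-1}B^\top P$. Given $\xi$, consider the system
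\begin{equation}\label{eq:MF}
\begin{aligned}
\dot\mu&=(A+BK^*)\mu+\bar AW\mu-BR^{-1}B^\top S,&\mu_0&=\xi,\\
\dot S&=-(A+BK^*)^\top S+(QH-P\bar A)W\mu,\qquad&S_T&=-\bar Q\bar HW\mu_T .
\end{aligned}
\end{equation}
Put $Z^*=W\mu$ and $G^*=-R^{-1}B^\top S$. By completion of squares, the feedback $x\mapsto K^*_tx+G^{*,i}_t$ minimizes $J^i(\cdot,Z^{*,i})$. The resulting state has conditional mean $\mu^i$ given $\xi$. Thus \eqref{eq:MF} is the GMFG system for the step graphon associated with $W$.

For $\lambda\in\mathbb C$, let $\Phi_t(\lambda)\in\mathbb C^{2d\times2d}$ be the fundamental matrix of the differential equations in \eqref{eq:MF} with $W$ replaced by $\lambda$, normalized by $\Phi_0=I_{2d}$. Define the entire functions
\[
\big(\Xi_1(\lambda),\,\Xi_2(\lambda)\big)=(\lambda\bar Q\bar H,\,I_d)\,\Phi_T(\lambda),\qquad \chi(\lambda)=\det\Xi_2(\lambda).
\]

\begin{proposition}\label{prop:spectral}
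System \eqref{eq:MF} has a unique solution if and only if $\chi(\lambda)\ne0$ for every eigenvalue $\lambda$ of $W$. In that case $G^*_t=F_t(W)\xi$, where $F_t=\Gamma_t/\chi$ and $\Gamma_t$ is an entire matrix function that does not depend on $W$.
\end{proposition}

Since $\chi(0)\neq0$, the zeros of $\chi$ are isolated. Our standing assumption keeps the network away from them.

\begin{assumption}\label{ass:wp}
Constants $\Lambda,\kappa,M>0$ and one of the two cases below are fixed. The matrix $W$ has degree at least $n$, $\|W\|_\op\le\Lambda$, $\|\xi\|_N\le M$, $|D|\le M$, and
\begin{enumerate}
\item[\rm(S)] $W$ is symmetric and $|\chi(\lambda)|\ge\kappa$ at every eigenvalue of $W$; or
\item[\rm(D)] $W$ may be directed, and $|\chi(\lambda)|\ge\kappa$ for all complex $|\lambda|\le\Lambda$.
\end{enumerate}
\end{assumption}

Every symmetric network with a unique mean field equilibrium satisfies (S) for some $\kappa$. The rules below use $\Lambda$ and $\kappa$, but not the location of the eigenvalues. When the dynamics are unknown, we add the following conditions.

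\begin{assumption}\label{ass:dyn}
All coefficients are constant in time. The parameter $\theta=(A,B,\bar A)$ belongs to a given compact set $\Theta$ on which $BB^\top$ is invertible. The entries of $W$ are nonnegative and its rows sum to one. The $\xi^i$ are independent, with $|\xi^i|\le M$ and $\operatorname{Cov}[\xi^i]\succcurlyeq M^{-1}I_d$.
\end{assumption}

In case (D), we replace $\Theta$ by the compact subset on which (D) holds.

\subsection{Single-play learning algorithms}

\paragraph{Policy class.}
Put $\gamma=1$ in case (S) and $\gamma=0$ in case (D). Define polynomials by
\[
\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_{j+1}(\lambda)=\Lambda^{-1}\lambda\,\pi_j(\lambda)-\gamma\,\pi_{j-1}(\lambda).
\]
In case (S), $\pi_j(2\Lambda\cos\omega)=\sin((j+1)\omega)/\sin\omega$, and the eigenvalues of $W$ correspond to $\omega\in[\pi/3,2\pi/3]$. In case (D), $\pi_j(\lambda)=(\lambda/\Lambda)^j$. In both cases,
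\begin{equation}\label{eq:pibound}
\|\pi_j(W)\|_\op\le2\qquad\text{for all }j.
\end{equation}

\begin{proposition}\label{prop:expansion}
For each $n\ge3$ there are an integer $L\le C\log n$ and continuous functions $c_0,\dots,c_L:[0,T]\to\R^{k\times d}$ such that, for all $t$ and all $W$ satisfying Assumption \ref{ass:wp},
\begin{equation}\label{eq:expansion}
|c_j(t)|\le C(1+j)^{-4},\qquad\Big\|F_t(W)-\sum_{j=0}^Lc_j(t)\pi_j(W)\Big\|_\op\le\frac Cn .
\end{equation}
Under Assumption \ref{ass:dyn}, one $L$ serves for all $\theta\in\Theta$. The functions $c_j(t,\theta)$ are then Lipschitz in $\theta\in\Theta$ with constant $C(1+j)^{-4}$, and $|\partial_t^rc_j(t,\theta)|\le C_r(1+j)^{-4}$ for every $r\ge0$.
\end{proposition}

The functions $c_j$ can be computed before the play. It remains for player $i$ to learn the vectors $(\pi_j(W)\xi)^i$.

\paragraph{Exchanging messages through the state.}
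Fix a unit vector $v$ with $B(0)^\top v\ne0$. For small $t$, put $b(t)=B(t)^\top v/|B(t)^\top v|^2$, so that $v^\top Bb=1$. Suppose each player holds a number $y^i$ at time $s$. In a \emph{round} of length $\tau$ and gain $a$, player $i$ applies a pulse and records the response of its aggregate:
\begin{equation}\label{eq:round}
U^i_t=\frac a{\sqrt\tau}\,b(t)\,y^i\quad\text{on }[s,s+\tau),\qquad
\hat y^i=\frac{v^\top(Z^i_{s+\tau}-Z^i_s)}{a\sqrt\tau}.
\end{equation}
To \emph{exchange} a vector or a matrix is to run one round for each entry.

\begin{algorithm}[ht]
\caption{Unknown network (as run by player $i$)}\label{alg:network}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\tau=1/n$ and $a_j=n^{-1/4}/(1+j)$.
\STATE Set $y^i_{-1}=0$ and $y^i_0=\xi^i$.
\FOR{$j=0,\dots,L-1$}
\STATE Exchange $y_j^i$ with gain $a_j$, and set $y^i_{j+1}=\Lambda^{-1}\hat y^i_j-\gamma y^i_{j-1}$.
\ENDFOR
\STATE Until time $T$, use $U^i_t=K^*_tX^i_t+\hat G^i_t$, where $\hat G^i_t=\sum_{j=0}^Lc_j(t)y^i_j$.
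\end{algorithmic}
\end{algorithm}

We call lines 2--5 of Algorithm \ref{alg:network} the \emph{broadcast}. It takes time $dL\tau$.

\paragraph{Identifying the dynamics.}
Under Assumption \ref{ass:dyn}, any unit vector $v$ can be used. Put
\[
h=n^{-1/3},\qquad h_\ell=2^\ell h,\qquad\sigma_\ell=2^{-3\ell/4},\qquad\ell_*=\min\{\ell:\sigma_\ell^2\le h\}.
\]
Let $q\geq1$ and $r\ge2$ be integers independent of $n$, to be fixed in Section \ref{sec:dyn}. Choose $\varphi:[-1,1]\to\R$, polynomial on each half of the interval, such that
\[
\int_{-1}^0\varphi f_-\,dx+\int_0^1\varphi f_+\,dx=f_+'(0)-f_-'(0)
\]
for all polynomials $f_\pm$ of degree less than $r$. It exists by the Riesz representation theorem on each half. For a continuous path $f$, define
\[
\mathcal K_{\ell,s}[f]=h_\ell^{-2}\int_{s-h_\ell}^{s+h_\ell}\varphi\Big(\frac{t-s}{h_\ell}\Big)\,df_t
\]
by integration by parts. This statistic estimates the jump of $f''$ at $s$.

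In Algorithm \ref{alg:dynamics}, to \emph{project} an estimate is to take a Borel choice of nearest point in $\Theta$, or in the corresponding coordinate projection of $\Theta$. Projection at most doubles the error.

\begin{algorithm}[ht]
\caption{Unknown network and dynamics (as run by player $i$)}\label{alg:dynamics}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\tau=n^{-2q-2}$, $\psi^i=\operatorname{Cov}[\xi^i]^{-1}(\xi^i-\E\xi^i)$, and a fixed $\hat\theta^i_0\in\Theta$.
\STATE Use the zero control on $[0,h]$, and set $Y^i=h^{-1/2}(X^i_h-\xi^i)(\psi^i)^\top$.
\STATE For $\iota=1,\dots,k$, use the control $\sqrt{h/\tau}\,e_\iota$ for a time $\tau$, and divide the increment of $Z^i$ by $\sqrt{h\tau}$. Project the matrix with these columns to obtain $\hat B^i$. From now on, replace $b(t)$ in \eqref{eq:round} by $b^i=(\hat B^i)^\top v/|(\hat B^i)^\top v|^2$.
\STATE Exchange $Y^i$ with gain $\sqrt h$, and project $h^{-1/2}\hat Y^i$ to obtain $\hat A^i$. Let $\hat K^i$ be the Riccati slope for $(\hat A^i,\hat B^i)$.
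\STATE Run the broadcast with gains $a_j=\sqrt h/(1+j)$, and set $\hat G^i_t(\theta')=\sum_jc_j(t,\theta')y^i_j$. Use the zero control until time $2h$.
\FOR{$\ell=0,\dots,\ell_*-1$}
\STATE Use $U^i=\hat K^iX^i+\hat G^i(\hat\theta^i_\ell)$ on $k$ consecutive blocks of length $2h_\ell$, with midpoints $s_1,\dots,s_k$. Add $\sigma_\ell e_\iota$ to the control on the second half of block $\iota$.
\STATE Form the matrix $\mathsf M^i$ with columns $\sigma_\ell^{-1}\mathcal K_{\ell,s_\iota}[Z^i]-(\hat A^i+\hat B^i\hat K^i_{s_\iota})\hat B^ie_\iota$.
\STATE Project $(\hat A^i,\hat B^i,\mathsf M^i(\hat B^i)^+)$ to obtain $\hat\theta^i_{\ell+1}$, where $B^+=B^\top(BB^\top)^{-1}$.
\ENDFOR
\STATE Until time $T$, use $U^i=\hat K^iX^i+\hat G^i(\hat\theta^i_{\ell_*})$.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax rates for a single play}

\paragraph{Unknown network.}

\begin{theorem}\label{thm:network}
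Fix the coefficients, with $B(0)\ne0$, and fix the constants and the case in Assumption \ref{ass:wp}. There are $C$ and $n_0$ such that, for all $n\ge n_0$, Algorithm \ref{alg:network} satisfies
\[
\cE\le Cn^{-1/2}\qquad\text{and}\qquad\cN\le Cn^{-1/2}
\]
for every $N$, $W$, $\xi$ and $D$ allowed by that assumption. The algorithm is a shared local rule that does not depend on $N$, $W$, $D$ or the law of $\xi$.
\end{theorem}

\begin{remark}[\textbf{Policy complexity}]
The parameterization in \cite{PZ} has one slope and $N$ intercepts. For accuracy $\varepsilon$, run Algorithm \ref{alg:network} with $n$ of order $\varepsilon^{-2}$. It has one slope and $O(\log(1/\varepsilon))$ further matrix functions. The same functions serve every player on every admissible network of degree at least $n$.
\end{remark}

In the continuum game of \cite{PZ}, the players are indexed by $\alpha\in I=[0,1]$, and
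\[
Z^\alpha_t=\int_I\mathsf W(\alpha,\alpha')\,\E[X^{\alpha'}_t]\,d\alpha'.
\]

\begin{corollary}\label{cor:graphon}
Fix the coefficients, with $B(0)\ne0$, and fix $\Lambda,\kappa,M,\varepsilon>0$. One shared local rule satisfies $\int_I\cE^\alpha d\alpha\le\varepsilon$ for every symmetric $\mathsf W\in L^2(I^2)$ whose operator has norm at most $\Lambda$ and has $|\chi|\ge\kappa$ on its spectrum, and for all initial laws with $\int_I\E|\xi^\alpha|^2d\alpha\le M^2$.
\end{corollary}

\begin{theorem}\label{thm:lowernetwork}
There are coefficients with $d=3$, $k=1$, $B(0)\neq0$ and $\chi\equiv3$ for which the following holds. For every $n\ge1$ there are a deterministic $\xi$ and a family of directed networks on $3n$ players, satisfying Assumption \ref{ass:wp}{\rm(D)} with $\Lambda=M=1$, such that every local rule has
\[
\cE=\cN\ge\frac1{200\sqrt n}
\]
on some network of the family.
\end{theorem}

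\paragraph{Unknown network and dynamics.}

\begin{theorem}\label{thm:dynamics}
Suppose Assumptions \ref{ass:wp} and \ref{ass:dyn} hold. There are $q,r,C,n_0$, depending only on $\Theta,\Lambda,\kappa,M,T$ and the cost coefficients, such that for all $n\ge n_0$ Algorithm \ref{alg:dynamics} satisfies
\[
\cE\le Cn^{-1/3}.
\]
The algorithm is a local rule that does not depend on $A,B,\bar A,D,N$ or $W$. It depends on the player only through the mean and covariance of that player's own initial state.
\end{theorem}

\begin{theorem}\label{thm:lowerdynamics}
Let $N=n$ and $w_{ij}=1/n$ for all $i,j$. There are two games that differ only in $\bar A$ and satisfy Assumptions \ref{ass:wp} and \ref{ass:dyn}, with coefficients and constants independent of $n$, for which the following holds. For all large $n$, every local rule has $\cE\ge cn^{-1/3}$ in one of the two games. This remains true if every player observes the states of all players.
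\end{theorem}

\begin{remark}[\textbf{Scope}]
The algorithms use a common clock, unconstrained controls and exact observation of the player's own aggregate. All guarantees are averages over players. Theorems \ref{thm:dynamics} and \ref{thm:lowerdynamics} concern exploitability only. We do not know whether the rate $n^{-1/2}$ can be improved when the network is known to be symmetric.
\end{remark}

\section{Convergence analysis}

Section \ref{sec:expansion} proves the two propositions. Section \ref{sec:stability} reduces exploitability to a control error. Sections \ref{sec:net} and \ref{sec:dyn} bound this error for the two algorithms, and Section \ref{sec:lower} proves the lower bounds.

\subsection{Expansion of the equilibrium intercept}\label{sec:expansion}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
The differential equations give $(\mu_t,S_t)=\Phi_t(W)(\xi,S_0)$. The terminal condition becomes $\Xi_1(W)\xi+\Xi_2(W)S_0=0$. Triangularizing $W$ shows that $\det\Xi_2(W)$ is the product of $\chi(\lambda)$ over the eigenvalues of $W$. This proves the first assertion. Cramer's rule gives the second, with
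\[
\Gamma_t=-R^{-1}B^\top(0,\,I_d)\,\Phi_t\begin{pmatrix}\chi I_d\\-\operatorname{adj}(\Xi_2)\,\Xi_1\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
In case (D), $|\chi|\ge\kappa/2$ on a slightly larger disc. The Taylor coefficients $c_j(t)$ of $F_t$ in the variable $\lambda/\Lambda$ therefore decay geometrically. This gives \eqref{eq:expansion}.

In case (S), put $m=\lceil\log n\rceil\ge2$. Convolve the indicator of $\{|x|\ge\kappa/2\}$ with a fixed smooth probability density on $[-\kappa/8,\kappa/8]$, and with $m$ copies of the uniform density on $[-\kappa/(8m),\kappa/(8m)]$. The result $\phi_m$ vanishes for $|x|\le\kappa/4$ and equals one for $|x|\ge\kappa$. Differentiating the smooth factor gives $|\phi_m^{(l)}|\le C_l$, uniformly in $m$. Differentiating $l$ of the uniform factors gives $|\phi_m^{(l)}|\le(8m/\kappa)^l$ for $l\le m$. By the Leibniz rule, $\rho_m(x)=\phi_m(x)/x$ satisfies
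\begin{equation}\label{eq:rho}
|\rho_m^{(l)}|\le C_l\quad(l\ge0),\qquad|\rho_m^{(l)}|\le C(Cm)^l\quad(0\le l\le m).
\end{equation}
Define $c_j(t)$ by the sine series of the smooth, odd, periodic function
\[
g_t(\omega)=\Gamma_t(2\Lambda\cos\omega)\,\rho_m\big(\chi(2\Lambda\cos\omega)\big)\sin\omega=\sum_{j\ge0}c_j(t)\sin((j+1)\omega).
\]
At every eigenvalue of $W$ we then have $F_t(\lambda)=\sum_{j\ge0}c_j(t)\pi_j(\lambda)$. The fourth derivative of $g_t$ is bounded uniformly in $m$, so $|c_j(t)|\le C(1+j)^{-4}$.

To bound the tail, fix a real $\omega_0$ and put $x_0=\chi(2\Lambda\cos\omega_0)$. Replacing $\rho_m$ by its Taylor polynomial of degree $m$ at $x_0$ does not change $g_t^{(m)}(\omega_0)$. By \eqref{eq:rho}, this polynomial is bounded by $Ce^{Cm|x-x_0|}$ for complex $x$. Cauchy's estimate on $|\omega-\omega_0|\le1$ gives
\[
|g_t^{(m)}(\omega_0)|\le C\,m!\,e^{Cm}\le(C'm)^m .
\]
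Hence $|c_j(t)|\le2(C'm/(j+1))^m$. With $L=\lceil3C'm\rceil$, we get $\sum_{j>L}|c_j(t)|\le C3^{-m}\le C/n$. Now \eqref{eq:expansion} follows from \eqref{eq:pibound}.

For constant coefficients, the Riccati solution exists on $[0,T]$ for every $(A,B)$. Thus $\Gamma$ and $\chi$ are smooth in $(t,\theta,\lambda)$. In case (S), apply the fourth-derivative bound to $\partial_t^rg_t$ and $\partial_\theta g_t$, with $\theta$ in a ball containing $\Theta$. In case (D), choose the larger disc uniformly over $\Theta$. On that disc, $\Gamma_t/\chi$ is Lipschitz in $\theta\in\Theta$ and has bounded time derivatives, so Cauchy's estimate applies.
\end{proof}

In particular, $\|F_t(W)\|_\op\le C$ and $\|G^*_t\|_N\le C$.

\subsection{From control error to exploitability}\label{sec:stability}

Let $U$ be any profile of square-integrable $\mathbb F$-progressive controls, with states $X$ and aggregates $Z$. Define
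\[
u_t=U_t-K^*_tX_t-G^*_t,\qquad\delta^2=\int_0^T\|u_t\|_N^2\,dt .
\]
Let $g_i$ be the $L^2$ norm of the gradient of $J^i(\cdot,Z^i)$ at $U^i$.

\begin{lemma}\label{lem:stability}
Under Assumption \ref{ass:wp}, we have $\sup_t\|X_t\|_N\le C(1+\delta)$ and
\[
\cE\le\frac1{4\lambda_RN}\sum_ig_i^2\le C\Big(\delta^2+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
The bound on $X$ follows from Gronwall's inequality. Subtracting \eqref{eq:MF} from \eqref{eq:state} and applying $W$ gives
\[
d(Z-Z^*)=\big[(A+BK^*+\bar AW)(Z-Z^*)+BWu\big]dt+D\,d(W\beta).
\]
Each coordinate of $(W\beta)^i$ has quadratic variation at most $t/n$. Hence
\begin{equation}\label{eq:Zerr}
\sup_t\|Z_t-Z^*_t\|_N^2\le C(\delta^2+1/n).
\end{equation}

The minimizer of $J^i(\cdot,Z^{*,i})$ is $V^{*,i}=K^*X^{*,i}+G^{*,i}$, where $X^{*,i}$ is the state driven by $(V^{*,i},Z^{*,i})$. Gronwall's inequality for $X^i-X^{*,i}$ gives
\[
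\|U^i-V^{*,i}\|_{L^2}\le C\big(\|u^i\|_{L^2}+\|Z^i-Z^{*,i}\|_T\big).
\]
The gradient $\nabla_VJ^i(V,Y)$ is affine in $(V,Y)$. It is Lipschitz for the norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_T$, and it vanishes at $(V^{*,i},Z^{*,i})$. Therefore $g_i\le C(\|u^i\|_{L^2}+\|Z^i-Z^{*,i}\|_T)$. Strong convexity in $V$ gives $\cE^i\le g_i^2/(4\lambda_R)$. Average over $i$ and use \eqref{eq:Zerr}.
\end{proof}

\subsection{Analysis for an unknown network}\label{sec:net}

By \eqref{eq:state}, one round \eqref{eq:round} produces
\begin{equation}\label{eq:channel}
\hat y=Wy+\frac1{a\sqrt\tau}\int_s^{s+\tau}v^\top\big[(A+\bar AW)Z_t\,dt+D\,d(W\beta)_t\big].
\end{equation}
Write $\epsilon_j=\hat y_j-Wy_j$ for the error in exchange $j$ of the broadcast. By induction,
\begin{equation}\label{eq:duhamel}
y_j-\pi_j(W)\xi=\Lambda^{-1}\sum_{l<j}\pi_{j-1-l}(W)\,\epsilon_l .
\end{equation}
By \eqref{eq:pibound}, the errors therefore accumulate only additively.

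\begin{proof}[Proof of Theorem \ref{thm:network}]
Take $n$ large enough that the broadcast ends before $T$ and $b(t)$ is uniformly bounded during it.

\emph{Step 1: exploitability.}
Let $M_*$ be the supremum of $\|X_t\|_N$ during the broadcast and of $\|y_j\|_N$ for $j\le L$. It is finite because the system is linear. Since $\tau=1/n$, \eqref{eq:channel} gives
\[
\|\epsilon_j\|_N\le Ca_j^{-1}n^{-1/2}(1+M_*)=C(1+j)n^{-1/4}(1+M_*).
\]
By \eqref{eq:duhamel},
\begin{equation}\label{eq:yerr}
\|y_j-\pi_j(W)\xi\|_N\le C(1+j)^2n^{-1/4}(1+M_*).
\end{equation}
During the broadcast, \eqref{eq:state} gives $\|X_t\|_N\le M+CL\sqrt\tau(1+M_*)$. Since $L\le C\log n$, these two bounds imply $M_*\le C$ for large $n$.

The broadcast contributes at most $C\sum_ja_j^2+CL\tau\le Cn^{-1/2}$ to $\delta^2$. Afterwards $u=\hat G-G^*$, and \eqref{eq:expansion} and \eqref{eq:yerr} give
\[
\|u_t\|_N\le Cn^{-1/4}\sum_j(1+j)^{-2}+C/n\le Cn^{-1/4}.
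\]
Thus $\delta^2\le Cn^{-1/2}$. By Lemma \ref{lem:stability}, both $\cE$ and $N^{-1}\sum_ig_i^2$ are at most $Cn^{-1/2}$.

\emph{Step 2: the effect of a deviation.}
Let player $i$ use $V$. Write $\Delta$ for the difference between a quantity with and without the deviation. We let player $i$ keep computing $y^i_j$, although it does not use these vectors. The noise cancels in all differences, so the estimates in this step are pathwise. Put
\[
\varrho=\Big(\int_0^T|V_t-U^i_t|^2dt\Big)^{1/2}.
\]
Let $\Pi$ set the $i$-th entry of a profile to zero. Let $w$ be the $i$-th column of $W$, so that $|w|\le n^{-1/2}$.

Let $M_\Delta$ be the supremum of $|\Delta Z_t|_2$ during the broadcast and of $(1+j)^{-2}|\Delta y_j|_2$ for $j\le L$. In each round,
\[
\Delta\hat y=W\Delta y-w\,\Delta y^i+\frac1{a\sqrt\tau}\int_s^{s+\tau}v^\top\big[(A+\bar AW)\Delta Z_t+w\,B\Delta U^i_t\big]dt .
\]
The Cauchy--Schwarz inequality gives
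\[
|\Delta\hat y_j-W\Delta y_j|_2\le n^{-1/2}(1+j)^2M_\Delta+Ca_j^{-1}n^{-1/2}(M_\Delta+\varrho)\le C(1+j)n^{-1/4}(M_\Delta+\varrho).
\]
As in \eqref{eq:duhamel}, it follows that $|\Delta y_j|_2\le C(1+j)^2n^{-1/4}(M_\Delta+\varrho)$. During the broadcast, the state equation gives
\[
|\Delta Z_t|_2\le C\big(L^3\sqrt\tau\,M_\Delta+n^{-1/2}\varrho\big).
\]
For large $n$ we conclude that $M_\Delta\le Cn^{-1/4}\varrho$. By \eqref{eq:expansion}, also $\sup_t|\Delta\hat G_t|_2\le Cn^{-1/4}\varrho$.

After the broadcast,
\[
\frac{d}{dt}\Delta Z=(A+BK^*+\bar AW)\Delta Z+BW\Pi\Delta\hat G+w\,B(\Delta U^i-K^*\Delta X^i).
\]
Player $i$'s own equation gives $|\Delta X^i_t|\le C(\varrho+\sup_{s\le t}|\Delta Z_s|_2)$. Gronwall's inequality now yields $\sup_{t\le T}|\Delta Z_t|_2\le Cn^{-1/4}\varrho$. In particular,
\begin{equation}\label{eq:manip}
\|\Delta Z^i\|_T\le Cn^{-1/4}\|V-U^i\|_{L^2}.
\end{equation}

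\emph{Step 3: the Nash gap.}
Expand the quadratic functional $J^i$ around $(U^i,Z^i)$. Its second-order term is at least $\lambda_R\|V-U^i\|_{L^2}^2$, because the state costs are nonnegative quadratic forms. Its derivative in the second argument has norm at most $C(\|X^i\|_T+\|Z^i\|_T)$. By \eqref{eq:manip},
\[
J^i(U^i,Z^i)-J^i(V,Z^{i,V})\le\Big(g_i+Cn^{-1/4}\big(\|X^i\|_T+\|Z^i\|_T\big)\Big)\|V-U^i\|_{L^2}-\lambda_R\|V-U^i\|_{L^2}^2 .
\]
Maximizing over $V$ gives $\cN^i\le Cg_i^2+Cn^{-1/2}(\|X^i\|_T^2+\|Z^i\|_T^2)$. Average over $i$, and use Step 1 and Lemma \ref{lem:stability}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graphon}]
The continuum game involves only the law of each individual player's processes. We may therefore realize all players on one probability space, with a jointly measurable $\xi^\alpha(\omega)$ and a single Brownian motion. Replace $\|\cdot\|_N$ by the norm of $L^2(I\times\Omega)$, and put $(Wx)^\alpha=\int_I\mathsf W(\alpha,\alpha')\E[x^{\alpha'}]\,d\alpha'$.

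This operator is self-adjoint and has the same spectrum as the graphon operator. It preserves adaptedness and annihilates stochastic integrals. The formula $G^*_t=F_t(W)\xi$, Proposition \ref{prop:expansion}, Lemma \ref{lem:stability} and Step 1 above use no other property of $W$. Hence Algorithm \ref{alg:network} has exploitability at most $Cn^{-1/2}$, where $n$ is now a free parameter.
\end{proof}

\subsection{Analysis for unknown dynamics}\label{sec:dyn}

For a profile $x$ and a number $\eta>0$, write $x=\cO(\eta)$ if, for every $p<\infty$, there is $C_p$ such that $\max_i\|x^i\|_{L^p(\Omega)}\le C_p\eta$ for all $n\ge C_p$. The constants are uniform in time, $j$ and $\ell$. These bounds multiply, by H\"older's inequality. They are preserved by $W$, since its rows are probability vectors. We use two more facts.

\begin{enumerate}[(a)]
\item If the $x^i$ are independent and centred and $x=\cO(\eta)$, then $Wx=\cO(\eta n^{-1/2})$. This follows from the Marcinkiewicz--Zygmund inequality and the degree bound.
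\item Let $x=\mathsf L\xi+\int_0^t\mathsf L_s\,d\beta_s$, with deterministic operators of norm at most $C$, and let $x'=\cO(\eta)$. Then $\|(|x'^i|\,x^i)_i\|_N\le C\eta$. Indeed, the rows of the operators have bounded Euclidean norm, so independence gives $\|x^i-\E x^i\|_{L^4(\Omega)}\le C$. Also $\|\E x\|_N\le C$. The claim follows from H\"older's inequality.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:dynamics}]
For $\ell<\ell_*$ we have
\begin{equation}\label{eq:scales}
h_\ell\le n^{-1/9},\qquad\sigma_\ell\ge\sqrt h,\qquad(nh_\ell^3)^{-1/2}=\sigma_\ell^2,\qquad h_\ell\sigma_\ell^2=2^{-\ell/2}h .
\end{equation}
For large $n$, the pulses therefore end before $2h$ and the blocks end before $T$.

\emph{Step 1: crude bounds and the choice of $q$.}
Put $\nu^i=v^\top Bb^i-1$. Since $\hat B^i$ is projected, $b^i$ and $\nu^i$ are bounded by a deterministic constant. Let $M_p=\sup_{t\le2h}\max_i\|X^i_t\|_{L^p(\Omega)}$, which is finite. Clearly $Y=\cO(1)$. Since $\tau\le1/n$, the computation behind \eqref{eq:channel} shows that a round of gain $a$ gives
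\begin{equation}\label{eq:channel2}
\hat y=W[(1+\nu)y]+\epsilon',\qquad\max_i\|\epsilon'^i\|_{L^p(\Omega)}\le C_p\,a^{-1}n^{-1/2}(1+M_p).
\end{equation}
Here products of profiles are taken player by player. All the gains satisfy $a^{-1}n^{-1/2}\le C$. The broadcast recursion then gives
\[
\max_i\|y^i_j\|_{L^p(\Omega)}\le C_p(1+M_p)C_*^{\,j},
\]
where $C_*\ge2$ depends neither on $p$ nor on $q$. Since $L\le C\log n$, we can fix $q$ with $C_*^L\le n^q$.

With $\tau=n^{-2q-2}$, the integral $\int_0^{2h}|U^i_t|\,dt$ has $L^p$ norm at most $C_p(1+M_p)L/n$. Gronwall's inequality gives $M_p\le C_p+C_p(1+M_p)L/n$. Hence
\[
X_t=\cO(1)\quad(t\le2h),\qquad y_j=\cO(n^q).
\]
The slopes $\hat K^i$ and their time derivatives are bounded by deterministic constants. By Proposition \ref{prop:expansion}, the intercepts and their time derivatives are $\cO(n^q)$ on every block. Gronwall's inequality gives $X_t=\cO(n^q)$ on $[0,T]$.

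\emph{Step 2: estimation of $B$ and $A$.}
In line 3 all players use the same control, and the rows of $W$ sum to one. As in \eqref{eq:channel2}, column $\iota$ equals $Be_\iota+\cO((nh)^{-1/2})$. Since $(nh)^{-1/2}=h$,
\[
\hat B=B+\cO(h),\qquad\nu=\cO(h).
\]
On $[0,h]$ we have $X_t-\xi=\cO(\sqrt h)$. Therefore
\[
h^{-1/2}Y=A\xi\psi^\top+\bar A(W\xi)\psi^\top+h^{-1}D\beta_h\psi^\top+\cO(\sqrt h).
\]
The $\psi^i$ are bounded, independent and centred, and $\E[\xi^i(\psi^i)^\top]=I_d$. By (a),
\[
W[\xi\psi^\top]=I_d+\cO(n^{-1/2}),\qquad h^{-1}W[\beta_h\psi^\top]=\cO(h).
\]
Applying (a) first to $\xi-\E\xi$ and then to $(W\E\xi)\psi^\top$ gives $W[(W\xi)\psi^\top]=\cO(n^{-1/2})$. Thus $h^{-1/2}WY=A+\cO(\sqrt h)$. By \eqref{eq:channel2}, $\hat Y=WY+\cO(h)$. We conclude that
\begin{equation}\label{eq:AK}
\hat A=A+\cO(\sqrt h),\qquad\hat K_t=K^*_t+\cO(\sqrt h).
\end{equation}

\emph{Step 3: accuracy of the broadcast.}
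For every $p$, Markov's inequality gives $\mathbb P(|\nu^i|>n^{-1/4})\le C_pn^{-p/12}$. Since $\nu$ is bounded and $y_j=\cO(n^q)$, a large enough $p$ gives
\[
\|\nu y_j\|_N\le n^{-1/4}\|y_j\|_N+C/n .
\]
By \eqref{eq:channel2} and \eqref{eq:duhamel},
\[
\|y_j-\pi_j(W)\xi\|_N\le CL^2h+CLn^{-1/4}\max_l\|y_l\|_N .
\]
For large $n$ this first gives $\max_l\|y_l\|_N\le C$. As $\sqrt h=n^{-1/6}$, it then gives
\begin{equation}\label{eq:yerr2}
\|y_j-\pi_j(W)\xi\|_N\le C\sqrt h .
\end{equation}

\emph{Step 4: estimation of $\bar A$ and the choice of $r$.}
Consider block $\iota$ of stage $\ell$, with midpoint $s$. Put $(\mathcal A_tx)^i=(A+B\hat K^i_t)x^i+\bar A(Wx)^i$. On this block,
\[
dX_t=\big[\mathcal A_tX_t+B\hat G_t(\hat\theta_\ell)+\sigma_\ell Be_\iota\mathbf 1_{\{t\ge s\}}\big]dt+D\,d\beta_t .
\]
All coefficients are measurable at the start of the block. Write $X=\bar X+\tilde X$, where $\bar X$ solves the equation without noise from the same starting value.

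The path $\bar X$ is continuous, and smooth on each half of the block. By Step 1, its one-sided derivatives of every fixed order are $\cO(n^q)$. At time $s$, its first derivative jumps by $\sigma_\ell Be_\iota$ for every player. Since $W$ fixes constant profiles, the second derivative of $\bar X^i$ jumps by $\sigma_\ell(A+\bar A+B\hat K^i_s)Be_\iota$.

Expand the first derivative of $W\bar X$ on each side of $s$ to degree $r-1$, with integral remainder. The definition of $\varphi$ and \eqref{eq:AK} give
\[
\mathcal K_{\ell,s}[W\bar X]=\sigma_\ell(A+\bar A+BK^*_s)Be_\iota+\cO(\sigma_\ell\sqrt h)+\cO(n^qh_\ell^{r-1}).
\]
Take $r=9q+10$. By \eqref{eq:scales}, the last term is $\cO(1/n)$, and both errors are $\cO(\sigma_\ell^2)$.

For the noise, we have $d(W\tilde X)_t=W\mathcal A_t\tilde X_t\,dt+D\,d(W\beta)_t$. The martingale term contributes $\cO((nh_\ell^3)^{-1/2})=\cO(\sigma_\ell^2)$ to $\mathcal K_{\ell,s}[W\tilde X]$. For the drift term, let $\Psi$ be the transition operator of $\mathcal A$, so that
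\[
W\mathcal A_t\tilde X_t=\int_{s-h_\ell}^tW\mathcal A_t\Psi(t,t')D\,d\beta_{t'} .
\]
The norms of the $d\times d$ blocks of $\mathcal A_t$ are bounded by the entries of $C(I_N+W)$. By the Peano--Baker series, those of $W\mathcal A_t\Psi(t,t')$ are bounded by the entries of
\[
C(I_N+W)\,e^{C(I_N+W)}\,W .
\]
Each row of this matrix is a nonnegative combination of rows of $W$ with bounded total weight. Its Euclidean norm is therefore at most $Cn^{-1/2}$. The stochastic integral is conditionally Gaussian given the history at the start of the block, so $W\mathcal A_t\tilde X_t=\cO(\sqrt{h_\ell/n})$. The drift term thus contributes $\cO((nh_\ell)^{-1/2})$, which is also $\cO(\sigma_\ell^2)$.

Together with Step 2, these estimates give $\mathsf M=\bar AB+\cO(\sigma_\ell)$. Since $BB^+=I_d$ and $\sigma_\ell\le2\sigma_{\ell+1}$, we obtain
\begin{equation}\label{eq:theta}
\hat\theta_\ell=\theta+\cO(\sigma_\ell),\qquad0\le\ell\le\ell_* .
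\end{equation}
The case $\ell=0$ holds because $\Theta$ is bounded. No stage uses the accuracy of the previous one, so the constants do not grow with $\ell$.

\emph{Step 5: the control error.}
Write
\begin{align*}
\hat G_t(\hat\theta_\ell)-G^*_t={}&\sum_jc_j(t,\hat\theta_\ell)\big(y_j-\pi_j(W)\xi\big)+\sum_j\big(c_j(t,\hat\theta_\ell)-c_j(t,\theta)\big)\pi_j(W)\xi\\
&+\Big(\sum_jc_j(t,\theta)\pi_j(W)-F_t(W)\Big)\xi .
\end{align*}
Proposition \ref{prop:expansion}, \eqref{eq:yerr2}, \eqref{eq:theta} and (b) give
\[
\|\hat G_t(\hat\theta_\ell)-G^*_t\|_N\le C(\sqrt h+\sigma_\ell).
\]

Let $X^\circ$ solve \eqref{eq:state} with the controls $K^*X^\circ+G^*$. It has the form required in (b). Put $\delta_t^2=\int_0^t\|u_s\|_N^2ds$. Gronwall's inequality gives $\|X_t-X^\circ_t\|_N\le C\delta_t$. Since $\hat K$ is bounded, \eqref{eq:AK} and (b) imply
\[
\|(\hat K_t-K^*_t)X_t\|_N\le C(\sqrt h+\delta_t).
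\]

The pulses have average energy at most $Ch+C\sum_ja_j^2\le Ch$, so $\delta_{2h}^2\le Ch$. After time $2h$, $u$ is the sum of the slope error, the intercept error and the step input. Using \eqref{eq:scales} and $\sigma_{\ell_*}^2\le h$, we get
\[
\delta_t^2\le Ch+C\sum_{\ell<\ell_*}h_\ell\sigma_\ell^2+C\int_0^t\delta_s^2\,ds\le Ch+C\int_0^t\delta_s^2\,ds .
\]
Hence $\delta^2\le Ch=Cn^{-1/3}$, and Lemma \ref{lem:stability} completes the proof.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We use Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$ and two other standard facts.

First, let $\beta$ be a Brownian motion in some filtration, and let $f$ be progressive and square integrable. By \cite[Proposition 1]{Leh}, on any interval $[0,s]$,
\begin{equation}\label{eq:entropy}
\mathrm{KL}\Big(\operatorname{Law}\Big(\beta+\int_0^\cdot f_t\,dt\Big)\,\Big\|\,\operatorname{Law}(\beta)\Big)\le\frac12\,\E\int_0^s|f_t|^2dt .
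\end{equation}
We apply this conditionally on variables that are independent of $\beta$.

Second, let $u$ take values in a Hilbert space, and let $x,x'$ be points of that space. For any two probability measures,
\begin{equation}\label{eq:lecam}
\E_{\mathbb P}\|u-x\|^2+\E_{\mathbb P'}\|u-x'\|^2\ge\tfrac12\|x-x'\|^2\big(1-\TV(\mathbb P,\mathbb P')\big).
\end{equation}
This follows by integrating $\|u-x\|^2+\|u-x'\|^2\ge\frac12\|x-x'\|^2$ against $\mathbb P\wedge\mathbb P'$.

In this section, subscripts $1,2,3$ on states, aggregates and controls denote coordinates.

\begin{proof}[Proof of Theorem \ref{thm:lowernetwork}]
\emph{Step 1: the game.}
Take $T=2$, $A=Q=H=0$, $R=1$, and
\[
B=e_3,\qquad D=\bar Q=e_3e_3^\top,\qquad\bar H=e_3e_2^\top,\qquad\bar A(t)=2(t-1)_+\,e_2e_1^\top .
\]
Then $P=p(t)e_3e_3^\top$ with $p(t)=1/(3-t)$. In \eqref{eq:MF}, the differential equation for $S$ does not involve $\mu$, and $S$ does not affect $\bar H\mu$. Hence $\chi\equiv\exp\int_0^2p\,dt=3$.

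Divide $3n$ players into $n$ sources, $n$ senders and $n$ receivers. Sources start at $e_1$, and all other players start at $0$. Each sender has type $0$ or $1$. A sender of type $1$ puts weight $1/n$ on each source. Each receiver puts weight $1/n$ on each sender. All other weights are zero. The family consists of all assignments of types. Row and column sums are at most one, so $\|W\|_\op\le1$ and the degree is at least $n$.

The first two coordinates of the states are uncontrolled. Player $i$ steers $X^i_3(T)$ towards the constant $\zeta^i=Z^i_2(T)=(W^2\xi_1)^i$. This target is zero for senders. For receivers it is the fraction of senders of type $1$. No player can change another's target, so completion of squares gives
\begin{equation}\label{eq:exact1}
\cN^i=\cE^i=\E\int_0^2|u^i_t-p(t)\zeta^i|^2dt,\qquad\text{where now }u^i=U^i+pX^i_3 .
\end{equation}

\emph{Step 2: two networks.}
Let $\varepsilon$ be the largest value of $\cE$ over the family, and suppose $\varepsilon<1/(200\sqrt n)$. Let $\mathcal G$ consist of the seed and the Brownian motions of the sources. When sender $j$ has type $\iota$, its process $u^j$ is a function $u^{j,\iota}$ of $(\mathcal G,\beta^j)$. This function does not depend on the other senders' types. Put
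\[
\eta_j=\E\int_0^1\big(|u^{j,0}_t|^2+|u^{j,1}_t|^2\big)dt .
\]
Applying \eqref{eq:exact1} to the two networks with constant types gives $\sum_j\eta_j\le6n\varepsilon$. Let $m=\lceil n^{3/4}\rceil$. Let $\mathcal S$ be a set of $m$ senders with the smallest $\eta_j$, so that $\sum_{j\in\mathcal S}\eta_j\le6m\varepsilon$. We compare the network with no sender of type $1$ to the network whose senders of type $1$ are exactly $\mathcal S$.

\emph{Step 3: the receivers' information.}
On $[0,1]$ every receiver sees the same aggregate $(0,0,Z_3)$. It is a causal function of
\[
Y_t=\sqrt n\Big(Z_3(t)+\int_0^tp(s)Z_3(s)\,ds\Big)=\bar\beta_t+\int_0^tf_s\,ds,\qquad f=n^{-1/2}\sum_{j\text{ sender}}u^j .
\]
Here $\bar\beta$ is a standard Brownian motion independent of $\mathcal G$. Put $\bar f=\E[f\,|\,\mathcal G]$. The senders are conditionally independent given $\mathcal G$, so in either network
\[
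\E\int_0^1|f-\bar f|^2dt\le\frac1n\sum_j\eta_j\le6\varepsilon .
\]
By \eqref{eq:entropy}, the law of $(\mathcal G,Y)$ is within total variation distance $\sqrt{3\varepsilon/2}$ of the law of $(\mathcal G,\bar\beta+\int\bar f\,dt)$.

The conditional means $\bar f$ and $\bar f'$ in the two networks differ only through $\mathcal S$. The relative entropy between the two conditionally Gaussian laws is therefore
\[
\frac12\,\E\int_0^1|\bar f-\bar f'|^2dt\le\frac mn\sum_{j\in\mathcal S}\eta_j\le\frac{6m^2\varepsilon}n\le24\sqrt n\,\varepsilon .
\]
Hence the two laws of $(\mathcal G,Y)$ are within distance $\sqrt{6\varepsilon}+\sqrt{12\sqrt n\,\varepsilon}\le1/2$.

For a receiver $i$, the process $u^i$ on $[0,1]$ is the same function of $(\mathcal G,Y,\beta^i)$ in both networks, and $\beta^i$ is independent of $(\mathcal G,Y)$. Its target is $0$ in one network and $m/n$ in the other. Since $\int_0^1p^2dt=1/6$, \eqref{eq:lecam} and \eqref{eq:exact1} show that its two exploitabilities sum to at least $(m/n)^2/24\ge1/(24\sqrt n)$. Receivers form a third of the population, so $\varepsilon\ge1/(144\sqrt n)$. This is a contradiction.
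\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerdynamics}]
Take $T=1$, $d=k=3$, $B=D=R=I_3$, $Q=H=\bar H=0$, and
\[
\bar Q=e_3e_3^\top,\qquad A=e_2e_1^\top,\qquad\bar A=\vartheta\,e_3e_2^\top,\qquad\vartheta\in\{0,1\}.
\]
Let the $\xi^i$ be independent and uniform on $e_1+[-1,1]^3$. Here $P=p(t)e_3e_3^\top$ with $p(t)=1/(2-t)$. With any complex $\lambda$ in place of $W$, system \eqref{eq:MF} determines $S_2,S_1,\mu_1,\mu_2,S_3,\mu_3$ uniquely, in that order. Hence $\chi$ has no zeros. Both assumptions hold, in either case (S) or (D).

All players have the same aggregate $Z$. Put $f_t=\E[\int_t^1Z_2(t')\,dt'\,|\,\mathcal F_t]$. With $Z$ given, the process $X^i_3+\vartheta f$ has drift $U^i_3$, an uncontrolled martingale part, and terminal value $X^i_3(1)$. Completion of squares gives
\begin{equation}\label{eq:exact2}
\cE^i=\E\int_0^1\Big(|U^i_1|^2+|U^i_2|^2+|u^i+\vartheta pf|^2\Big)dt,\qquad\text{where now }u^i=U^i_3+pX^i_3 .
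\end{equation}

Let $\varepsilon$ be the larger of the two values of $\cE$. By \eqref{eq:exact2} and Jensen's inequality, the population averages $\bar U_1$ and $\bar U_2$ have squared $L^2$ norm at most $\varepsilon$. The drifts of $Z_1$ and $Z_2$ are $\bar U_1$ and $Z_1+\bar U_2$. In both games it follows that
\begin{equation}\label{eq:drift}
\E|Z_2(t)-t|^2\le C(t\varepsilon+1/n),\qquad\E\big|f_t-\tfrac12(1-t^2)\big|^2\le C(\varepsilon+1/n).
\end{equation}

Put $s=c_0n^{-1/3}$ with $c_0\in(0,1/2]$. We may assume $\varepsilon\le s$, since otherwise there is nothing to prove. Let $\mathbb P_\vartheta$ be the joint law of the seed and all states on $[0,s]$. When $\vartheta=0$, the states solve the closed-loop equation for $\vartheta=1$ driven by the paths $\beta^i-e_3\int Z_2\,dt$. That equation has a measurable pathwise solution map, also when the rule uses all the states. By \eqref{eq:entropy} and \eqref{eq:drift},
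\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac n2\,\E_0\int_0^s|Z_2(t)|^2dt\le C(ns^3+s).
\]
Fix $c_0$ so small that this is at most $1/2$. Then $\TV(\mathbb P_0,\mathbb P_1)\le1/2$.

On $[0,s]$, each $u^i$ is the same function of the seed and the states in both games. Apply \eqref{eq:lecam} in $L^2(0,s)$ with $x=0$ and $x'(t)=-p(t)(1-t^2)/2$, noting that $|x'(t)|\ge3/16$. Averaging over $i$ and using \eqref{eq:exact2} and \eqref{eq:drift} gives
\[
cs\le3\varepsilon+Cs(\varepsilon+1/n).
\]
For large $n$ this implies $\varepsilon\ge c's$, as required.
\end{proof}

\end{document}
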